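# Pace Regression with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Pace regression outperforms subset selection in the limit where the number of variables $k$ grows and their effects come from a fixed distribution. This paper gives a finite-sample guarantee that assumes nothing about the effects. A procedure that keeps, halves or discards each orthogonal dimension has risk at most $C\log k$ above that of the best selection rule, for every true model. This holds even against a threshold chosen in hindsight to minimize the actual loss. The order $\log k$ is optimal, and a procedure that only selects must pay at least order $\sqrt k$. The result extends to shrinkage on any fixed grid, and to unknown variance given order $\log k$ residual degrees of freedom. A second procedure keeps the guarantee and is also $k$-asymptotically optimal for every distribution of effects.

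**Keywords:** Linear regression; subset model selection; orthogonal model; empirical Bayes; oracle inequality

## 1 Introduction

A linear model with many candidate variables often predicts better once some of them are dropped. Criteria such as AIC, BIC and RIC drop those whose effect on the fit falls below a threshold. The best threshold depends on the true model, so each criterion does badly somewhere.

Wang and Witten (1999) proposed estimating the distribution $G$ of the effects and using it to adjust each orthogonal dimension. Their main result, Theorem 7.1 together with Theorem 6.4, says that this is optimal as $k\to\infty$ within a class $\mathfrak M_k$ of adjustment procedures. Pace regression is therefore eventually at least as good as every selection rule in that class. The result fixes $G$ and has no error bound. When the variance is unknown, the condition offered for estimating it is $k/n\to0$.

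We ask how much must be conceded to subset selection at finite $k$ when the true model is arbitrary. Write $\mathcal L$ for the total loss, scaled so that ordinary least squares (OLS) has risk $k$. Write OLSC($\tau$) for selection with threshold $\tau$. We construct a procedure such that, for every $k\ge2$ and every true model,

$$E\,\mathcal L(\text{new procedure})\le E\min_{\tau}\mathcal L(\mathrm{OLSC}(\tau))+C\log k. \tag{1}$$

The same remainder holds against the best selection rule that need not be a threshold. No procedure improves on its order. The bound can be had together with asymptotic optimality in $\mathfrak M_k$.

Section 2 defines the competitors and reviews earlier work. Section 3 introduces the ideal multiplier of a dimension. Section 4 shows that rough knowledge of it suffices, and Section 5 estimates it and proves the main result, Theorem 5.1. Section 6 adds asymptotic optimality, Section 7 gives lower bounds, and Section 8 discusses limitations.

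## 2 Issues in competing with subset selection

### 2.1 Orthogonal decomposition and the loss

Let $y\sim N(X\beta^*,\sigma^2I_n)$, where $X$ has rank $k\ge2$. We treat $\sigma$ as known until Corollary 5.1.2. Fix an orthonormal basis $e_1,\dots,e_k$ of the column space of $X$, not depending on $y$. Then

$$Y_j=e_j'y/\sigma=\theta_j+Z_j,$$

with independent standard normal $Z_j$. An estimate $\hat\theta$ has loss $\mathcal L=\|\hat\theta-\theta\|^2$, which is the squared error of its prediction vector divided by $\sigma^2$.

Put $x_j=|Y_j|$, $a_j=|\theta_j|$ and $\vartheta_j=\theta_j\operatorname{sign}Y_j$. Wang and Witten call $x_j^2$ and $a_j^2$ dimensional absolute distances. A member of $\mathfrak M_k$ keeps the sign of each $Y_j$ and replaces its magnitude by a function of $x_1,\dots,x_k$.

A *multiplier* is a function $w$ on $[0,\infty)$. It gives the estimate $\hat\theta_j=w(x_j)Y_j$, with loss

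$$\mathcal L(w)=\sum_j\big(w(x_j)x_j-\vartheta_j\big)^2.$$

For example, OLSC($\tau$) is $w(x)=1\{x^2>\tau\}$, where $0\le\tau\le\infty$.

### 2.2 The competitors

**Definition 2.1** *Fix an integer $J\ge1$ and put $\delta=1/J$. Let $\mathcal S_J$ be the measurable multipliers with values in $\{0,\delta,\dots,1\}$, and let $\mathcal T_J$ be the nondecreasing ones. The benchmark is*

$$\mathcal B_J(\theta)=\min\Big\{\inf_{v\in\mathcal S_J}E\mathcal L(v),\ \ E\min_{v\in\mathcal T_J}\mathcal L(v)\Big\}.$$

The case $J=1$ is subset selection. The first term is then the risk of the best rule of the type used by Wang and Witten's PACE$_4$. The second is the benchmark in (1). For an orthogonal design it bounds from below the risk of every method that chooses among the best subsets of each size, including CIC and cross-validation. Larger $J$ allows the competitor to shrink as well.

Throughout, $\lesssim$ hides a constant depending only on $J$, and $\varphi$ is the standard normal density.

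### 2.3 Thresholding and aggregation

Donoho and Johnstone (1994) and Foster and George (1994) come within a *factor* of order $\log k$ of an oracle that knows which individual effects are large. Birgé and Massart (2001) and Golubev (2011) give bounds containing a penalty that grows with the model size. Abramovich et al. (2006) prove asymptotic minimaxity over sparse classes.

For soft thresholds, Donoho and Johnstone (1995) obtain an additive remainder of $\sqrt k$ times a power of $\log k$. Bellec and Zhang (2021) treat Lipschitz estimators more generally. Selection is discontinuous, which puts a density term into its risk (Tibshirani, 2015). Chen et al. (2025) use nearly unbiased estimates for a related selection problem.

Aggregating $M$ projections or affine estimators costs only order $\log M$ (Leung and Barron, 2006; Bellec, 2018). Threshold rules are not affine, however, and aggregating all subsets incurs a penalty for describing the subset.

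### 2.4 Empirical Bayes

Another route is to compete with the best unrestricted multiplier (Robbins, 1951; Brown and Greenshtein, 2009). Jiang and Zhang (2009) obtain a remainder $O(\log^5k)$ for light-tailed effects, and a power of $k$ under moment conditions. For bounded effects in the empirical Bayes setting, Chen and Wu (2026) attain the total regret $(\log k/\log\log k)^2$, matching the lower bound of Polyanskiy and Wu (2021). Liang and Han (2025) and Ignatiadis and Kankanala (2026) treat permutation-equivariant competitors.

These bounds all restrict the effects. The lower bound also shows that a worst-case guarantee against the unrestricted multiplier cannot have remainder $\log k$, even for bounded effects.

### 2.5 Remarks

We know of no earlier bound of the form (1), even with the minimum outside the expectation. Several ingredients are borrowed. Audibert (2007) obtains fast rates by allowing predictions between the competitors. Bousquet and Zhivotovskiy (2021) do so by allowing abstention, which is the role halving plays here. Monotonicity was used for empirical Bayes tests by van Houwelingen (1976). Identity (2) below is Tweedie's formula (Robbins, 1956).

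## 3 Contributions and the ideal multiplier

Put

$$R=4J\sqrt{\log k},\qquad D=3R.$$

Call a dimension *remote* if $a_j>D$. These are dealt with in the proof of Theorem 5.1. In the analysis before that proof, and in Appendix B, sums run over the other dimensions, of which we assume there is at least one. Define

$$F(x)=\sum_j\big[\varphi(x-a_j)+\varphi(x+a_j)\big].$$

Let $E_x$ denote expectation when $\vartheta=\pm a_j$ with probability $\varphi(x\mp a_j)/F(x)$. Then

$$E\sum_jf(x_j,\vartheta_j)=\int_0^\infty E_x[f(x,\vartheta)]\,F(x)\,dx.$$

**Definition 3.1** *Put $t(x)=E_x\vartheta$. The ideal multiplier is $p(x)=t(x)/x$, extended continuously to zero. The weight of a set $A$ is $m(A)=\int_Ax^2(1+p)F\,dx$.*

Differentiation gives

$$(\log F)'=t-x=x(p-1). \tag{2}$$

The expected contribution of a fixed multiplier $w$, meaning its gain over the null model, is $\int x^2(2wp-w^2)F\,dx$.

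**Example 1** *Why halving helps.* Discarding is the better selection decision when $p\le1/2$, and keeping is better when $p\ge1/2$. A selection procedure must therefore determine the sign of $p-1/2$, however small it is. Halving is at least as good as both decisions whenever $1/4\le p\le3/4$. With this third action, it is enough to know $p$ to within a constant.

**Lemma 3.1** *Let $0<x<x'$.*

1. *We have $0\le t\le D$, $\ p(x')\ge(x/x')p(x)$, and $e^{-D(x'-x)}p(x)\le p(x')\le e^{D(x'-x)}p(x)$.*
2. *We have $E_x\vartheta^2\le(1+Dx)p(x)$.*
3. *There is a function $s$ with $0\le s\le D$ and $p'\le sp$, such that $p(x)\ge\delta/4$ and $p(x')\le1$ imply*
$$s(x)\le x'+\frac{\log4J}{x'-x}.$$

*Proof.* If every $a_j$ is zero, then $p=0$ and we take $s=0$. Otherwise let

$$\Lambda_0(x)=\sum_je^{-a_j^2/2}\cosh a_jx,\qquad \Lambda_1(x)=\frac{\Lambda_0'(x)}x=\sum_ja_je^{-a_j^2/2}\int_0^{a_j}\cosh ux\,du.$$

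Both are Laplace transforms of symmetric positive measures on $[-D,D]$. Their logarithmic derivatives are therefore nondecreasing on $[0,\infty)$, with values in $[0,D]$. The first is $t$, and we call the second $s$. Since $p=\Lambda_1/\Lambda_0$, we have $(\log p)'=s-t$. This proves part 1 and the inequality $p'\le sp$.

Part 2 follows by applying $z\coth z\le1+z$ with $z=a_jx$.

For the last assertion, $t\le t(x')\le x'$ and $s\ge s(x)$ on $[x,x']$. Hence $\log4J\ge\log(p(x')/p(x))\ge(s(x)-x')(x'-x)$. □

## 4 Modeling with an approximately known multiplier

Let $\varepsilon$ be a sufficiently small constant depending only on $J$, with $1/\varepsilon$ an integer. Put

$$h=\varepsilon^4/D,\qquad b_0=\varepsilon/D.$$

Let $b_{l+1}$ be the least multiple of $h$ that is at least $(1+\varepsilon)b_l$, so that $1+\varepsilon\le b_{l+1}/b_l\le1+2\varepsilon$. Let $L$ be the last index with $b_L\le R$. The *cells* are $B_0=[0,b_1)$ and $B_l=[b_l,b_{l+1})$ for $1\le l\le L$.

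The *levels* are the $2J$ numbers $(i-\frac58)\delta$ and $(i-\frac38)\delta$, for $1\le i\le J$. For each level $c$, let $\psi_c$ be a guess at $1\{p>c\}$. It may depend on the data in any way, but it must have the form $1\{x\ge u\}$ on each cell and equal 1 on $[b_{L+1},\infty)$. Set

$$\hat w=\frac\delta2\sum_c\psi_c. \tag{3}$$

When $J=1$, this multiplier keeps, halves or discards.

**Definition 4.1** *The error set $\mathcal E$ consists of those $x<b_{L+1}$ at which, for some level $c$, either $\psi_c=0$ and $p\ge c+\delta/16$, or $\psi_c=1$ and $p\le c-\delta/16$.*

Write $\mathcal L_B$ for the loss in the dimensions with $x_j\in B$.

**Theorem 4.1** *Let $v$ be a fixed member of $\mathcal S_J$ or an arbitrary random member of $\mathcal T_J$. For each cell $B=B_l$,*

$$E[\mathcal L_B(\hat w)-\mathcal L_B(v)]\lesssim E\,m(\mathcal E\cap B)+1+b_{l+1}D.$$

*Proof.* All sets below are restricted to $B$. Put $f_c(x,\vartheta)=x(cx-\vartheta)$. Raising a multiplier from $(r-1)\delta/2$ to $r\delta/2$ changes the loss of a dimension by $\delta f_{(2r-1)\delta/4}$. These changes increase with $r$, so the first $N$ of them have a sum no larger than any other $N$. With $v_i=1\{v\ge i\delta\}$, it follows that

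$$\mathcal L_B(\hat w)-\mathcal L_B(v)\le\delta\sum_{i=1}^J\sum_{x_j\in B}\Big[f_{(i-3/4)\delta}\,(\psi_{(i-5/8)\delta}-v_i)+f_{(i-1/4)\delta}\,(\psi_{(i-3/8)\delta}-v_i)\Big](x_j,\vartheta_j).$$

Fix $i$ and abbreviate the bracket to $f(\psi-v_i)+\tilde f(\tilde\psi-v_i)$. We split the inner sum into its integral against the mean measure of the points $(x_j,\vartheta_j)$ and a centered remainder.

*The integral.* With $z=Jp-(i-1)$, it equals

$$\delta\int_Bx^2\Big[(\tfrac14-z)(\psi-v_i)+(\tfrac34-z)(\tilde\psi-v_i)\Big]F\,dx.$$

Let $A$ be the set where $\psi,\tilde\psi,v_i$ are not all equal. On $A\setminus\mathcal E$ there are four possibilities.

| $(\psi,\tilde\psi,v_i)$ | Range of $z$ | Bracket |
|---|---|---|
| $(0,0,1)$ | $z<7/16$ | $2z-1$ |
| $(1,1,0)$ | $z>9/16$ | $1-2z$ |
| $(1,0,0)$ | $5/16<z<11/16$ | $1/4-z$ |
| $(1,0,1)$ | $5/16<z<11/16$ | $z-3/4$ |

In each case the bracket is at most $-(1+|z|)/32\le-(1+p)/64$. Everywhere, $\delta$ times the bracket is at most $2(1+p)$. The integral is therefore at most

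$$-\frac\delta{64}\,m(A\cup\mathcal E)+3m(\mathcal E). \tag{4}$$

*The remainder.* Let $u^\circ$ be the first point of $B$ with $z\ge1/2$, or the right endpoint if there is none. Put $v^\circ=1\{x\ge u^\circ\}$, which is not random. Then $z<1/2$ where $v^\circ=0$. By Lemma 3.1(1), $z>7/16$ where $v^\circ=1$. Hence

$$\psi=\tilde\psi=v_i=v^\circ\quad\text{outside }A\cup\mathcal E. \tag{5}$$

Let $I_u$ be the half-open interval between $u$ and $u^\circ$. Let $M_g(I)$ be the centered sum of $g(x_j,\vartheta_j)$ over $x_j\in I$. Define

$$\Xi=\max_{g\in\{f,\tilde f\}}\sup_u\Big(|M_g(I_u)|-\frac\delta{256}m(I_u)\Big)_+.$$

On $B$ we have $|g|\lesssim b_{l+1}D$. Lemma 3.1(2) gives $E_xg^2\lesssim(1+b_{l+1}D)x^2(1+p)$. Lemma A.1, applied on each side of $u^\circ$, then gives $E\Xi\lesssim1+b_{l+1}D$.

If $v\in\mathcal T_J$, we may take $v_i$ of the form $1\{x\ge u\}$, because only its values at the data affect the loss. Write $\psi-v_i=(\psi-v^\circ)-(v_i-v^\circ)$, and likewise for $\tilde\psi$. By (5), each of the four resulting intervals lies in $A\cup\mathcal E$. So the remainder is at most $4\Xi+(\delta/64)m(A\cup\mathcal E)$.

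If $v$ is fixed, the terms containing $v_i-v^\circ$ have mean zero, and the other two obey the same bound. In either case, adding (4) and summing over $i$ proves the theorem. □

## 5 The estimation of the multiplier

By (2), $F(u)+(1-c)\int_0^uxF\,dx$ decreases where $p<c$ and increases where $p>c$. We minimize a histogram version of this function near each cell.

**Procedure 1.** *Let $N_i$ be the number of $x_j$ in the bin $[ih,(i+1)h)$. For each $1\le l\le L$ and each level $c$, let $\hat\imath$ be the first minimizer of*

$$Q_i=N_i+(1-c)\,b_lh\sum_{i'<i}N_{i'} \tag{6}$$

*over the bins in $W_l=[b_{l-1},b_{l+2})$. Set $\psi_c(x)=1\{x\ge\hat\imath h\}$ on $B_l$. Set $\psi_c=\psi_c(b_1)$ on $B_0$, and $\psi_c=1$ on $[b_{L+1},\infty)$. Output the model given by (3).*

There are $O(\log k)$ bins, so for fixed $J$ this takes $O(k)$ operations after the decomposition.

**Lemma 5.1** *When there are no remote dimensions, Procedure 1 satisfies $E\,m(\mathcal E)\lesssim\log k$.*

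*Proof.* See Appendix B. The argument uses $k$ only through $R$ and $D$, so it also applies after remote dimensions have been removed.

**Theorem 5.1** *For each $J$ there is a constant $C_J$ such that, for every $k\ge2$ and every $\theta\in\mathbb R^k$, Procedure 1 satisfies*

$$E\mathcal L(\hat w)\le\mathcal B_J(\theta)+C_J\log k.$$

*Proof.* Consider a modified procedure that keeps the remote dimensions and omits them from the histogram. It agrees with Procedure 1 unless some remote dimension has $x_j\le2R$. That event has probability at most $ke^{-R^2/2}\le k^{-7}$. The loss of Procedure 1 is always at most $2\sum_jZ_j^2+8kR^2$. By the Cauchy–Schwarz inequality, the event adds $\lesssim1$ to the risk.

Next, force the competitor to keep every remote dimension and every dimension with $x_j\ge b_{L+1}$. A multiplier at most $1-\delta$ can beat keeping only if $|Z_j|>\delta x_j/2$, and it gains at most $Z_j^2$. A remote dimension with $x_j\le R$ has $|Z_j|\ge2R$. The competitor's loss therefore rises by at most

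$$\sum_jZ_j^2\,1\{|Z_j|>2\sqrt{\log k}\},$$

which has bounded expectation.

The two models now differ only in non-remote dimensions lying in the cells. Sum Theorem 4.1 over the cells and apply Lemma 5.1. The $b_l$ grow geometrically, so $\sum_l(1+b_{l+1}D)\lesssim D^2\lesssim\log k$. □

Taking $v=1$ and summing only over the cells to the right of $b_l$ gives, for $1\le l\le L$,

$$E\mathcal L_{[b_l,\infty)}(\hat w)\le E\sum_jZ_j^2\,1\{x_j\ge b_l\}+C_J\log k. \tag{7}$$

**Corollary 5.1.1** *Let the $a_j^2$ be independent draws from any distribution $G$. Consider any procedure that chooses a multiplier in $\{0,\delta,\dots,1\}$ for each dimension, using $x_1,\dots,x_k$ and knowledge of $G$. The risk of Procedure 1 exceeds its risk by at most $C_J\log k$. This covers PACE$_1$ to PACE$_4$ with known $G$.*

*Proof.* The pairs $(x_j,\vartheta_j)$ are independent and identically distributed. Conditioning on all the $x_j$ shows that the best such procedure is a fixed member of $\mathcal S_J$. Average Theorem 5.1 over $\theta$. □

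**Corollary 5.1.2** *Suppose $n>k$ and $\sigma$ is replaced by the usual residual estimate $\hat\sigma$. For suitable positive constants $C_J,c_J$,*

$$E\mathcal L\le\mathcal B_J(\theta)+C_J\big(1+ke^{-c_J(n-k)}\big)\log k.$$

*Proof.* Condition on $\kappa=\hat\sigma/\sigma$, which is independent of $Y$. Suppose first that $|\kappa-1|\le\varepsilon$. In units of $\sigma$, the procedure is Procedure 1 with $h,b_l,R$ multiplied by $\kappa$, and with $1-c$ in (6) multiplied by $\kappa^{-2}$. Multiply $D$ by $\kappa$ too.

The rescaling changes only constants in the proofs. The factor $\kappa^{-2}$ is absorbed by the $O(\varepsilon)$ term in (B.2). Thus Theorem 5.1 and (7) hold conditionally.

The event $|\kappa-1|>\varepsilon$ has probability at most $2e^{-c(n-k)}$ for some $c>0$ depending on $\varepsilon$. The conditional risk is always at most $2k+8kR^2\kappa^2$. The Cauchy–Schwarz inequality finishes the proof. □

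## 6 Recovering $k$-asymptotic optimality

When the $a_j^2$ are independent draws from $G$, the smallest risk in $\mathfrak M_k$ is $k\,r(G)$, where $r(G)=E\operatorname{Var}(\vartheta_1\mid x_1)$. It is attained by the magnitudes $t_G(x_j)=E[\vartheta_j\mid x_j]$. We reach this risk by adding a correction, but only when Stein's (1981) estimate shows a clear gain.

Fix a sequence $\gamma_1=0,\gamma_2,\dots$ of odd, compactly supported $C^1$ functions that is dense among the odd functions in $L^2(\mathbb R)$. By repeating terms, arrange that $|\gamma_q|,|\gamma_q'|\le q$. Put

$$\zeta=\Big(\frac{\log k}{\min(k,n-k)}\Big)^{1/4},$$

reading $n-k$ as $\infty$ when $\sigma$ is known. Let $\zeta_0>0$ be a sufficiently small constant depending on $J$.

**Procedure 2.** *Work in units of $\hat\sigma$ if $\sigma$ is unknown. Let $\hat\theta$ be the output of Procedure 1. If $\zeta>\zeta_0$, output it. Otherwise put*

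$$\hat\Delta_q=\sum_j\big[\gamma_q(Y_j)^2+2\gamma_q(Y_j)(\hat\theta_j-Y_j)+2\gamma_q'(Y_j)\big].$$

*Choose $\hat q\le\zeta^{-1/2}$ to minimize $\hat\Delta_q+\zeta k\,1\{q>1\}$. Output $\hat\theta_j+\gamma_{\hat q}(Y_j)$.*

**Theorem 6.1** *Procedure 2 satisfies the bounds of Theorem 5.1 and its corollaries. Suppose also that the $a_j^2$ are independent draws from a fixed $G$, and that $\sigma$ is known or $(n-k)/\log k\to\infty$. Then $E\mathcal L/k\to r(G)$ as $k\to\infty$. No moment condition on $G$ is needed.*

*Proof.* Assume $\zeta\le\zeta_0$. In the procedure's units the noise is $Z_j/\kappa$. The true change in squared error caused by $\gamma_q$ is

$$\Delta_q=\hat\Delta_q+2\sum_j\big[\kappa^{-1}\gamma_q(Y_j)Z_j-\kappa^{-2}\gamma_q'(Y_j)\big]+2(\kappa^{-2}-1)\sum_j\gamma_q'(Y_j).$$

Given $\kappa\ge1/2$, the bracketed terms are independent, centered by Stein's identity, and sub-Gaussian with norm $O(q)$. Hence there is an event $\Omega$ of probability $1-O(k^{-4})$ on which $|\kappa-1|\lesssim\zeta^2$ and

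$$|\Delta_q-\hat\Delta_q|\lesssim qk\zeta^2\le k\zeta^{3/2}\qquad(q\le\zeta^{-1/2}).$$

For small $\zeta_0$ these errors are at most $\zeta k$. On $\Omega$ it follows that

$$\Delta_{\hat q}\le0,\qquad\Delta_{\hat q}\le\min_{q\le\zeta^{-1/2}}\Delta_q+2\zeta k. \tag{8}$$

The correction is $O(k^{1/8})$ in each dimension, so $(E\mathcal L^2)^{1/2}\lesssim k^{5/4}$. The complement of $\Omega$ therefore contributes $\lesssim1$ to the risk. This proves the first assertion.

For the second, return to units of $\sigma$, and condition on a value of $\kappa$ with $|\kappa-1|\lesssim\zeta^2\to0$. Fix $T>0$. For large $k$ there is a cell edge $T'\in[T,2T]$. Consider the model that uses $t_G$ below $T'$ and Procedure 1 elsewhere. By (7), its risk per dimension is at most

$$r(G)+E[Z_1^2;\,x_1\ge T]+o(1). \tag{9}$$

This model differs from Procedure 1 by $g(Y_j)$, where $g$ is a random odd function supported in $[-2T,2T]$. Since $\hat w$ is monotone on geometrically growing cells, the total variation of $g$ is bounded in terms of $T,G,J$. Such functions form a totally bounded subset of $L^2$. So for each $\rho>0$ there is a fixed $q_0$ with $\min_{q\le q_0}\int(g-\gamma_q)^2\le\rho^2$.

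The even functions $(g-\gamma_q)^2$, for $q\le q_0$, have uniformly bounded variation, and $x_1$ has density at most 1. The Glivenko–Cantelli theorem gives

$$E\min_{q\le q_0}\frac1k\sum_j(g-\gamma_q)^2(Y_j)\le\rho^2+o(1).$$

Also, $\kappa\gamma_q(\cdot/\kappa)\to\gamma_q$ uniformly. Combining (8), (9) and Minkowski's inequality,

$$\limsup\,(E\mathcal L/k)^{1/2}\le\big(r(G)+E[Z_1^2;\,x_1\ge T]\big)^{1/2}+\rho.$$

Let $\rho\to0$ and $T\to\infty$. The reverse inequality holds because the output multiplied by $\operatorname{sign}Y_j$ depends only on $x_1,\dots,x_k$ and $\kappa$. □

## 7 Limits on any procedure

Define the *regret* of a procedure as

$$\sup\big[E\mathcal L-\inf_\tau E\mathcal L(\mathrm{OLSC}(\tau))\big].$$

The supremum is over all true models, and over $\sigma$ if it is unknown. The subtracted risk is at least $\mathcal B_J(\theta)$, so the following bounds also apply to every $\mathcal B_J$.

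**Theorem 7.1** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$:*

1. *Every procedure has regret at least $c\log k$.*
2. *Every procedure with $\hat\theta_j\in\{0,Y_j\}$ for all $j$ has regret at least $c\sqrt k$.*
3. *If $\sigma$ is unknown, every procedure has regret at least $2^{-(n-k)}k/8$.*

*Proof.* Part 1 is proved in Appendix C.

Part 2 follows the usual two-point argument against selectors; see Bellec (2018) for a related bound. Draw the $\theta_j$ independently from $N(0,v)$, with $v=1\pm k^{-1/2}$. Given $Y$, keeping dimension $j$ gains $Y_j^2(v-1)/(v+1)$ on average. Compare with the full model under the larger $v$ and with the null model under the smaller.

If $P_\pm$ are the two densities of $Y$, the two average regrets sum to at least

$$\frac1{3\sqrt k}\int\|y\|^2\min(P_+,P_-)\,dy.$$

The Kullback–Leibler divergence between $P_+$ and $P_-$ is bounded, so $\int\min(P_+,P_-)$ is bounded away from zero. Under both laws $\|Y\|^2\ge k$ with probability tending to one. This proves part 2.

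For part 3, let $V_j=e_j'y$, and let $d$ be the estimate of the mean of $V$. Under $P_0$ take $\beta^*=0$ and $\sigma=1$. Under $P_1$ take $\sigma=1/2$ and draw the means independently from $N(0,3/4)$. In both cases $V\sim N(0,I)$. Only the residuals distinguish them, and $dP_1/dP_0\le2^{n-k}$.

The risk under $P_1$ is $3k/4+4E_1\|d-3V/4\|^2$, while OLS has risk $k$. If the regret exceeds $k/4$ there is nothing to prove. Otherwise $E_1\|d-3V/4\|^2\le k/8$, so

$$E_1\|d\|^2\ge(3/4-8^{-1/2})^2k\ge k/8.$$

The regret under $P_0$ is then $E_0\|d\|^2\ge2^{-(n-k)}k/8$. □

**Corollary 7.1.1** *With known variance, the minimax regret has order $\log k$. With unknown variance, the number of residual degrees of freedom needed to retain this order is itself of order $\log k$.*

## 8 Discussion

### 8.1 Grids *vs.* unrestricted shrinkage

The grid cannot be removed from Definition 2.1. Draw $a_j$ uniformly from $[jM^2,jM^2+M]$ and let $M\to\infty$. The Bayes risk tends to $k$. A rule that knows the $a_j$ can lower each $x_j$ to the nearest of them whenever that is a decrease, and its risk tends to $k/2$. Thus no procedure has an $o(k)$ remainder against all shrinkage rules uniformly over $\mathbb R^k$. This is why the second assertion of Theorem 6.1 fixes $G$.

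### 8.2 Limitations

That assertion has no rate, and it does not improve the rates of Section 2.4 against unrestricted multipliers. Our constants are large, and we make no claim about performance at practical values of $k$. As in Wang and Witten's theory, the basis must not depend on $y$. For a non-orthogonal design, the competitors select orthogonal dimensions, which need not correspond to original variables.

## 9 Conclusions

Pace regression can be made to concede at most order $\log k$ to subset selection, for every true model, while remaining $k$-asymptotically optimal. That order is the best possible. Allowing dimensions to be halved is enough to attain it, whereas selection alone must concede at least order $\sqrt k$. The best constant remains open.

## A A maximal inequality

The following is a standard peeling bound.

**Lemma A.1** *Let the pairs $(x_j,\vartheta_j)$ be independent and let $|g|\le\lambda$. For $I$ in a nested family of intervals, let $M_g(I)$ be the centered sum of $g(x_j,\vartheta_j)$ over $x_j\in I$, and let $V(I)$ be the expected sum of $g^2$. Then, for an absolute constant $C$,*

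$$E\sup_I\big(|M_g(I)|-V(I)/\lambda\big)_+\le C\lambda.$$

*Proof.* For $v\ge\lambda^2$ put $S(v)=\sup\{|M_g(I)|:V(I)\le v\}$. The union $U$ of these intervals has $V(U)\le v$. Symmetrize with random signs. Given the data, the symmetrized process is a sequence of partial sums of independent centered terms. Doob's inequality gives

$$ES(v)^4\le C\,E\Big(\sum_{x_j\in U}g^2\Big)^2\le C(v^2+\lambda^2v)\le2Cv^2.$$

Intervals with $V\le\lambda^2$ therefore contribute $O(\lambda)$. Those with $2^i\lambda^2<V\le2^{i+1}\lambda^2$ contribute at most $ES(2^{i+1}\lambda^2)^4/(2^i\lambda)^3=O(2^{-i}\lambda)$. Sum over $i\ge0$. □

## B Proof of Lemma 5.1

**Step 1: steep rises of $p$ are rare.** Call $l\in\{1,\dots,L\}$ *active* if $W_l$ contains a point with $\delta/4\le p\le1$. Let $s_l$ be the supremum of $s$ over those points, or zero if there are none. Put $\omega_l=s_l+b_l+1/b_l$. Then $\omega_l\le3D/\varepsilon$, and we claim that

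$$\sum_{l=1}^L\sqrt{\omega_l}\lesssim\sqrt D. \tag{B.1}$$

The terms $b_l$ and $1/b_l$ give geometric series of this order. For each active $l$ except the last four, let $l'$ be the fourth active index after it. The gap between $W_l$ and $W_{l'}$ is at least $b_{l'-1}-b_{l'-2}\gtrsim b_{l'}$. Lemma 3.1(3) gives $s_l\lesssim b_{l'}+1/b_{l'}$. The map $l\mapsto l'$ is injective, and the last four active indices have $s_l\le D$. This proves (B.1).

**Step 2: the mean of the criterion.** Fix $l$ and $c$. Write $b=b_l$, $\mu_i=EN_i$ and $p_i=p(ih)$. By (2) and the mean value theorem,

$$\mu_{i+1}/\mu_i=\exp\{h\xi(p(\xi)-1)\}$$

for some $\xi\in[ih,(i+2)h]$. For bins in $W_l$, the exponent is at most $hD=\varepsilon^4$ in absolute value. Also $\xi=(1+O(\varepsilon))b$ and $p(\xi)=(1+O(\varepsilon))p_i$. Hence

$$E(Q_{i+1}-Q_i)=bh\mu_i\big[p_i-c+O(\varepsilon)(1+p_i)\big],\qquad|\mu_{i+1}-\mu_i|\lesssim bh\mu_i(1+p_i). \tag{B.2}$$

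The constants in $O(\varepsilon)$ are absolute.

**Step 3: a reference bin.** Put $\nu=\lfloor\varepsilon^2/(h\omega_l)\rfloor\ge1$. Then

$$\nu h\le\varepsilon^2b,\qquad\nu hb\le1,\qquad\nu hs_l\le\varepsilon^2.$$

Call a bin of $B_l$ *misclassified* if $p_i\ge c+\delta/20$ and $\psi_c=0$ on it, or if $p_i\le c-\delta/20$ and $\psi_c=1$ on it. We treat the two kinds separately. If no bin meets the condition on $p_i$, there are no errors of that kind.

For the first kind, let $r'$ be the first bin of $B_l$ with $p_{r'}\ge c+\delta/20$, and put $r=r'-\nu$. This bin lies in $W_l$. We claim that $p\ge c+\delta/30$ on $W_l\cap[rh,\infty)$. To the right of $r'h$ this follows from Lemma 3.1(1). A failure on $[rh,r'h]$ would give a subinterval on which $p$ rises from $c+\delta/30$ to $c+\delta/20$ while staying between those values. There $\log p$ can rise by at most $s_l\nu h\le\varepsilon^2$, a contradiction. An error of this kind requires $\hat\imath>r'$.

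For the second kind, let $r'$ be the last bin of $B_l$ with $p_{r'}\le c-\delta/20$, and put $r=r'+\nu$. The same two arguments give $p\le c-\delta/30$ on $W_l\cap[0,rh]$. An error requires $\hat\imath\le r'$.

In either case, let $\mathcal I$ be the set of bins of $W_l$ satisfying the stated requirement on $\hat\imath$. They lie on one side of $r$, at distance at least $\nu$. Write $\sum^{(i)}$ for summation over $\min(i,r)\le i'<\max(i,r)$. On this range $|p_{i'}-c|\ge\delta(1+p_{i'})/60$. For small $\varepsilon$, (B.2) gives

$$d_i:=\frac bhE(Q_i-Q_r)\gtrsim b^2\sum\nolimits^{(i)}\mu_{i'}(1+p_{i'})\qquad(i\in\mathcal I).$$

The misclassified bins of the given kind thus have total weight $\lesssim d_{\hat\imath}1\{\hat\imath\in\mathcal I\}$.

The smallest $\mu_{i'}$ in the sum is $\lesssim d_i/(\nu b^2)$. By (B.2), the total variation of $\mu$ between $r$ and $i$ is $\lesssim hd_i/b\le d_i/(\nu b^2)$. Let $U_i$ be the sum of $\mu_{i'}$ between $r$ and $i$, including both ends. Then

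$$\mu_i+\mu_r\lesssim\frac{d_i}{\nu b^2},\qquad b^2U_i\lesssim d_i. \tag{B.3}$$

**Step 4: the noise in the criterion.** Since $Q_{\hat\imath}\le Q_r$, when $i=\hat\imath\in\mathcal I$ we have

$$d_i\le b^2\Big|\sum\nolimits^{(i)}(N_{i'}-\mu_{i'})\Big|+\frac bh|N_r-\mu_r|+\frac bh|N_i-\mu_i|.$$

Subtract $d_i/4$ from each term on the right, take positive parts, and maximize each over $\mathcal I$. The three maxima sum to at least $d_{\hat\imath}1\{\hat\imath\in\mathcal I\}/4$. We show that each has expectation $\lesssim d_*:=h^{-2}\nu^{-1/2}$.

The first has expectation $\lesssim b^2\le d_*$, by (B.3) and Lemma A.1 with $g=1$.

For the second, use $(|z|-d)_+\le z^2/d$, together with $\operatorname{Var}N_r\le\mu_r$ and $d_i\gtrsim\nu b^2\mu_r$. The expectation is $\lesssim1/(h^2\nu)\le d_*$.

For the third, use $(|z|-d)_+\le z^4/d^3$. Since $N_i$ is a sum of independent indicators, $E(N_i-\mu_i)^4\le3\mu_i^2+\mu_i$. The expectation is therefore

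$$\lesssim d_*+\frac{b^4}{h^4}\sum_{i\in\mathcal I}\frac{\mu_i^2+\mu_i}{(d_*+d_i)^3}\lesssim d_*+\frac{b^4}{h^4}\sum_{i\in\mathcal I}\Big[\frac{\mu_i}{\nu b^2(d_*+b^2U_i)^2}+\frac{\mu_i}{(d_*+b^2U_i)^3}\Big].$$

The $U_i$ are partial sums of the $\mu_i$, so these sums are bounded by the corresponding integrals. The result is

$$\lesssim d_*+\frac1{h^4\nu d_*}+\frac{b^2}{h^4d_*^2}=2d_*+b^2\nu\le3d_*.$$

**Step 5: summation.** We have $d_*\lesssim h^{-3/2}\sqrt{\omega_l}$. Sum over cells and levels and use (B.1). The misclassified bins have expected total weight $\lesssim h^{-3/2}\sqrt D\lesssim\log k$.

By Lemma 3.1(1), $p$ varies by a factor $1+O(\varepsilon)$ within any bin, and also on $[0,b_1+h]$. So every point of $\mathcal E\setminus B_0$ lies in a misclassified bin. Likewise, $\mathcal E$ meets $B_0$ only if the first bin of $B_1$ is misclassified.

Finally, $m(B_0)$ is at most a constant times the weight of that bin. This is because $F$ and $1+p$ vary by bounded factors on $[0,b_1+h]$, and $b_1/h\le2\varepsilon^{-3}$. Hence $E\,m(\mathcal E)\lesssim\log k$. □

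## C Proof of Theorem 7.1, part 1

We use a truncated second moment, as in sparse mixture detection (Ingster, 1997). Take $\sigma=1$. By convexity we may assume that the estimate $\hat\theta$ is a function of $Y$ alone, and we may assume that its risk is finite.

Let $u$ solve $k\varphi(u)=u$, so that $u^2\sim2\log k$. Put $a=3u/4$ and $\pi=2e^{-au+a^2/2}$, which tends to zero. Under $P_0$ let $\theta=0$. Under $P_1$ let the $\theta_j$ independently equal $a$ with probability $\pi$, and zero otherwise. One coordinate has likelihood ratio $1-\pi+\ell(y)$, where $\ell(y)=2e^{a(y-u)}$.

Under $P_1$, the expected gain of OLSC($u^2$) over the null model is

$$k\pi E[a^2-Z^2;\,|a+Z|>u]-k(1-\pi)E[Z^2;\,|Z|>u].$$

Since $k\pi\varphi(u/4)=2u$, the normal tail approximation gives $k\pi P(Z>u/4)\to8$. The gain is therefore

$$8\Big(\frac9{16}-\frac1{16}\Big)u^2-2u^2+o(u^2)=(2+o(1))u^2. \tag{C.1}$$

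The regret of $\hat\theta$ at $\theta=0$ is $R_0=E_0\|\hat\theta\|^2$. We bound its gain $E_1[2\langle\hat\theta,\theta\rangle-\|\hat\theta\|^2]$ in terms of $R_0$.

Put $y_K=u+K/u$. For $K\ge0$, the inequality $k\varphi(y)\le ue^{-u(y-u)}$ gives

$$kP_0(Y_1>y_K)\le e^{-K},\qquad kE_0[\ell;\,Y_1>y_K]\le8e^{-K/4},\qquad kE_0[\ell^2;\,Y_1\le y_K]\le8e^{K/2}. \tag{C.2}$$

Take $K=24$, $v=8e^{K/2}$ and $\Omega=\{\max_jY_j\le y_K\}$. Then $E_0[(1-\pi+\ell)^2;\,Y_1\le y_K]\le1+v/k$. By the Cauchy–Schwarz inequality, the gain on $\Omega$ is at most

$$2a\sum_jE_0\Big[|\hat\theta_j|\,\ell(Y_j)\prod_{i\ne j}\big(1-\pi+\ell(Y_i)\big);\ \Omega\Big]\le2a\sqrt{R_0\,ve^v}.$$

Under $P_1$, the posterior mean of $\theta_j$ is $\bar t(Y_j)$, where $\bar t=a\ell/(1-\pi+\ell)\le a$. Given $Y$, the gain is at most $\sum_j\bar t(Y_j)^2$. For $\pi\le1/2$, (C.2) with $K=0$ gives $kE_1\bar t(Y_1)^2\le24a^2$. Also $kP_1(Y_1>y_{24})\le9e^{-6}$.

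In the $j$th term, separate the case where $Y_j$ exceeds $y_{24}$ from the case where another coordinate does. By independence, the gain outside $\Omega$ is at most

$$9e^{-6}(a^2+24a^2)<u^2/2.$$

So there is an absolute constant $c_0>0$ such that $R_0\le c_0u^2$ forces the total gain to be at most $u^2$. By (C.1), the average regret under $P_1$ is then at least $(1+o(1))u^2$. Otherwise the regret at $\theta=0$ exceeds $c_0u^2$. In both cases the regret is at least $c\log k$. □
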